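\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\e}{\varepsilon}
\newcommand{\tk}{\widetilde k}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\begin{center}
{\large\bf Spontaneous Motion of Pulsating Bumps on Two-dimensional\\
Continuous Attractors with Slow Adaptation or Depression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
A bump of activity in a continuous attractor neural network (CANN) can be set in
motion by short-term synaptic depression (STD) or by spike frequency adaptation
(SFA). The two mechanisms are usually regarded as alike, and with SFA motion is
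expected only when the adaptation strength $\gamma$ exceeds the ratio
$\tau_s/\tau_i$ of the synaptic and adaptation time constants. We ask what changes
when the lag of the global inhibition makes the height of the bump oscillate. We
treat single, nearly Gaussian bumps in the two-dimensional Gaussian CANN, in the
limit of slow and weak suppression. We prove that the sharp threshold for motion
with SFA is $\gamma=\tk\,\tau_s/\tau_i$, where $\tk\in(0,1)$ is the rescaled
strength of inhibition. Below it, every such bump that stays bounded and active
comes to a halt. Above it, pulsating moving bumps exist for suitable inhibition
time constants close to $\tau_s$. For $\tk\ge3/4$ and $\gamma$ slightly above the
threshold, motion persists for all time on open sets of parameters and initial
states. With STD, pulsation reduces the speed and cannot lower the threshold.

\section{Introduction}

A continuous attractor neural network (CANN) stores a continuous variable as the
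position of a bump of activity (Amari, 1977). If active neurons or their synapses
are slowly suppressed, the bump can be repelled by its own trace and travel without
any input. This happens with short-term synaptic depression (STD) (York and van
Rossum, 2009; Fung et al., 2012) and with spike frequency adaptation (SFA) (Mi et
al., 2014).

Fung and Amari (2015) studied both mechanisms in a two-dimensional CANN with
Gaussian couplings and divisive global inhibition. From truncated mode expansions
and simulations they concluded that STD and SFA give qualitatively similar
dynamics. With SFA, they found that the static bump loses translational stability at
\begin{equation}
\gamma=\tau_s/\tau_i .\label{eq:old}
\end{equation}
Here $\gamma$ and $\tau_i$ are the strength and time constant of adaptation, and
$\tau_s$ is the synaptic time constant. Equation (\ref{eq:old}) is the standard
boundary of the moving phase (Mi et al., 2014; Li et al., 2024; He and Wu, 2026).
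The same boundary appears in the center manifold analysis of a ring model by
Kilpatrick and Faye (2014). For general couplings and slow, weak adaptation, Park
and Ermentrout (2018) reduced the dynamics to an equation for the position alone.
The moving bumps in these analyses have a steady height.

In most versions of the Gaussian CANN the inhibition is instantaneous. In the model
of Fung and Amari it has its own time constant $\tau_B$, and they determined how
large $\tau_B$ can be before the height of the static bump becomes unstable. Near
that limit the height can oscillate. Does a pulsating bump need as much suppression
to move as a steady one, and do STD and SFA still act on it in the same way?

Localized states that both travel and oscillate are known near drift--Hopf
bifurcations of reaction--diffusion systems (Gurevich and Friedrich, 2013) and of
excitatory--inhibitory fields (Folias, 2017). A CANN can also oscillate while it
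tracks a moving input (Fung and Fukai, 2019). We know of no earlier work that finds
the least suppression at which a pulsating bump can move, or that proves
spontaneous motion below (\ref{eq:old}) in this model.

In this paper we answer both questions for single, nearly Gaussian bumps, in the
limit of slow and weak suppression. With SFA, pulsation lowers the threshold
(\ref{eq:old}), and the lowest value it can reach is exactly $\tk$ times
(\ref{eq:old}), where $\tk$ is the rescaled strength of inhibition. With STD,
pulsation hinders motion. The moving solutions are constructed for suitable
$\tau_B$ close to $\tau_s$. We prove that the motion is robust when $\tk\ge3/4$ and
$\gamma$ is just above the new threshold. All theorems concern the full field
equations, with rectification and without truncation of modes.

We first introduce the model and its pulsating solutions. We then treat CANNs with
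STD and CANNs with SFA in turn, and discuss the mechanism and the limits of the
results. The proofs are in the Appendix.

\section{The Model}

In the rescaled variables of Fung and Amari (2015), the network on $\mathbb R^2$ is
\begin{align*}
\tau_s\partial_t\widetilde u&=-\widetilde u
 +\widetilde B^{-1}J*\big(p[\widetilde u]_+^2\big)-\widetilde v,&
\tau_B\widetilde B'&=-\widetilde B+1+\frac{\tk}{32\pi a^2}\int[\widetilde u]_+^2\,dx,\\
\tau_d\partial_tp&=1-p-\widetilde\beta\,p[\widetilde u]_+^2/\widetilde B,&
\tau_i\partial_t\widetilde v&=-\widetilde v+\gamma[\widetilde u]_+ .
\end{align*}
Here $J(x)=e^{-|x|^2/2a^2}/(2\pi a^2)$ and $[u]_+=\max(u,0)$. The variables are the
membrane potential $\widetilde u$, the inhibition $\widetilde B$, the fraction $p$
of available neurotransmitter and the adaptation $\widetilde v$. For STD we set
$\gamma=0$ and $\widetilde v=0$. For SFA we set $\widetilde\beta=0$ and $p=1$.
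Throughout, $0<\tk<1$.

We measure length in units of $a$ and time in units of $\tau_s$, and put
\[
u=\frac{\tk}{8}\widetilde u,\quad B=\frac{\tk}{4}\widetilde B,\quad
\tau=\frac{\tau_B}{\tau_s},\quad \kappa=\frac{\tk}{4},\quad
s=\sqrt{1-\tk},\quad U_\pm=\frac{1\pm s}{2}.
\]
Let $KF=2J*F$. Both networks then take the form
\begin{equation}
u_t=-u+\frac{K[u]_+^2}{B}-\e f,\qquad
\tau B'=-B+\kappa+\frac1{2\pi}\int[u]_+^2,\qquad
y_t=\e(-y+gS),\label{eq:model}
\end{equation}
where
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{c|ccccc}
 &$\e$&$g$&$y$&$f$&$S$\\\hline
STD&$\dfrac{\tau_s}{\tau_d}$&$\dfrac{72\,\widetilde\beta}{25(1-s)\e}$&
$\dfrac{9(1-p)}{25\e}$&$\dfrac{25K(y[u]_+^2)}{9B}$&$\dfrac{p[u]_+^2}{U_+B}$\\
SFA&$\dfrac{\tau_s}{\tau_i}$&$\dfrac{\gamma}{\e}$&
$\dfrac{\tk\,\widetilde v}{8\e}$&$y$&$[u]_+$
\end{tabular}
\end{center}
Slow and weak suppression means that $\e$ is small and $g>0$ is fixed. The vector
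field of (\ref{eq:model}) is locally Lipschitz for $u,y\in L^2\cap L^\infty$ and
$B>0$. It commutes with translations, so $H^1$ regularity is preserved. We take
initial data in $\mathcal X=H^1\cap L^\infty$ and write $\|\cdot\|$ for the $L^2$
norm.

\subsection{Height, Position and Distortion}

Let $\varphi(x)=e^{-|x|^2/4}$, so that $K\varphi^2=\varphi$ and
$\int\varphi^2=2\pi$. Distortions of this profile are governed by
$L\rho=2K(\varphi\rho)$. Completing the square gives
$L(\varphi F)=2\varphi\,\mathbb E F(x/2+\mathcal N/\sqrt2)$, where $\mathcal N$ is
a standard normal vector. Thus $L$ is conjugate to twice a Mehler operator. It is
self-adjoint for the norm $|\rho|_\varphi^2=\int\varphi\rho^2$, and its eigenvalues
are $2^{1-n}$, $n\ge0$ (compare Fung et al., 2010). The eigenfunctions for $n=0,1$
are $\varphi$ and $\partial_j\varphi$. We write
\[
\Pi_0\rho=\frac{\int\varphi^2\rho}{\int\varphi^3},\qquad
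\Pi_1\rho=-\frac{3\int x\varphi^2\rho}{\int\varphi^3},\qquad
\rho^\perp=\rho-(\Pi_0\rho)\varphi-(\Pi_1\rho)\cdot\nabla\varphi .
\]
Then $\Pi_0L=2\Pi_0$, $\Pi_1L=\Pi_1$ and
$|L\rho^\perp|_\varphi\le\frac12|\rho^\perp|_\varphi$.

By the implicit function theorem, every $u$ that is close in $L^2$ to a positive
multiple of a translate of $\varphi$ has a unique decomposition
\begin{equation}
u(\cdot+z)=U\varphi+r,\qquad r=r^\perp\ \text{small}.\label{eq:dec}
\end{equation}
The height $U$ and the position $z$ depend smoothly on $u$. We call $r$ the
distortion and put $h=U/B$.

\begin{definition}
Let $M\ge1$. A solution on $[0,\infty)$ is an \emph{$M$-bump} if
\[
\|u\|_{\mathcal X}+\|y\|_{\mathcal X}\le M,\qquad \|u\|\ge1/M,\qquad 1/M\le B\le M
\]
at all times, and $u(0)$ has the form (\ref{eq:dec}) with $\|r\|\le\delta_M$. The
constant $\delta_M>0$ is fixed in Appendix \ref{app:mod} and does not depend on $\e$.
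\end{definition}

So an $M$-bump starts near a Gaussian, stays bounded and does not fall silent. Its
height need not be steady or periodic, and its initial trace $y(0)$ may have any
shape.

\subsection{Pulsating Solutions}\label{sec:puls}

For $\e=0$, the profile $u=U(t)\varphi$ is an exact solution whenever
\begin{equation}
U'=-U+U^2/B,\qquad \tau B'=-B+\kappa+U^2.\label{eq:ode}
\end{equation}
The static bumps are $U=B=U_\pm$. Direct differentiation gives, for every $\tau$,
the identity
\begin{equation}
\frac{d}{dt}\Big(\tau\log B-U+\frac\kappa U\Big)=U+\frac\kappa U-1 .\label{eq:id}
\end{equation}

For $\kappa=0$, Eq.~(\ref{eq:ode}) is a kinetic Gierer--Meinhardt system, which is
known to be conservative at one value of $\tau$ (Ni et al., 2006; Karali et al.,
2013). The same holds for $\kappa>0$. Put $q=\log(U/U_+)$, $w=B/U$ and
\[
\Theta(w)=w-1-\log w,\qquad W(q)=\sinh q-q+s(\cosh q-1).
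\]
Then $W'=U+\kappa/U-1$, and (\ref{eq:ode}) becomes
\begin{equation}
q'=-\Theta'(w),\qquad w'=W'(q)+(1-1/\tau)(w-U-\kappa/U).\label{eq:ham}
\end{equation}
For $\tau=1$ this system is Hamiltonian with $H=\Theta+W$. The state $U_+$ is a
center, and the state $U_-$ is a saddle with energy
$E_1=2(\operatorname{artanh}s-s)$. In the region $U>U_-$, the levels $H=E$ with
$0<E<E_1$ are closed orbits. They fill the inside of a homoclinic loop, apart from
the center.

We label a closed orbit by the area $A$ that it encloses in the $(q,w)$ plane. We
write $T_0$ for its period, $\av{\cdot}$ for the time average and
$\mu=\mu(A)=\av U$ for its mean height. Averaging $U'/U$, $U'$ and (\ref{eq:id})
gives
\begin{equation}
\av h=1,\qquad \av{Uh}=\mu,\qquad \av{1/U}=(1-\mu)/\kappa .\label{eq:avs}
\end{equation}
By Jensen's inequality $\mu+\kappa/\mu<1$, so $U_-<\mu<U_+$. Moreover $\mu\to U_+$
at the center and $\mu\to U_-$ at the loop. Hence $\mu$ takes every value in
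$(U_-,U_+)$, and in particular the value $1/2$.

\subsection{The Trace of a Pulsating Bump}

On the profile $u=U\varphi$, and with $p$ replaced by $1$, we have $S=\alpha\chi$
and $\Pi_1f=Um\,\Gamma y$, where
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccc}
 &$\chi$&$\alpha$&$m$&$\Gamma y$&$b$\\\hline
STD&$\varphi^2$&$Uh/U_+$&$h$&$\frac{25}{9}\Pi_1K(\varphi^2y)$&$3/10$\\
SFA&$\varphi$&$U$&$1/U$&$\Pi_1y$&$1/6$
\end{tabular}
\end{center}
The bump lays down its trace at the rate $\alpha$ and responds to it with the
mobility $m$. In both cases Gaussian integration gives
\begin{equation}
\Gamma\big[\chi(\cdot+\xi)\big]=\xi\,e^{-b|\xi|^2}.\label{eq:force}
\end{equation}
For STD one uses
$K(\varphi^2\varphi^2(\cdot+\xi))=\frac23e^{-|\xi|^2/4}e^{-|x+\xi/2|^2/3}$.
Uniform motion with velocity $\e c$ leaves a trace of shape
\begin{equation}
\psi_c=\int_0^\infty e^{-\sigma}\chi(\cdot+\sigma c)\,d\sigma,\qquad
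\Gamma\psi_c=c\,\Phi_b(|c|),\qquad
\Phi_b(c)=\int_0^\infty\sigma e^{-\sigma-bc^2\sigma^2}d\sigma .\label{eq:trace}
\end{equation}
The function $\Phi_b$ decreases strictly from $1$ to $0$ on $[0,\infty)$.

\begin{definition}
A closed orbit $(U^0,B^0)$ \emph{carries a moving bump with speed $c_*>0$} if, for
every small $\e$, there are $\tau=1+O(\e)$, $T=T_0+O(\e)$, $c=c_*+O(\e)$ and a
solution of (\ref{eq:model}) with the following properties. It satisfies
\[
(u,y,B)(x+\e cTe_1,\,t+T)=(u,y,B)(x,t),\qquad e_1=(1,0).
\]
It is an $M$-bump with $M$ independent of $\e$. On $[0,T]$ it has
$(U,B)=(U^0,B^0)+O(\e)$ and $\|r\|=O(\e)$.
\end{definition}

In the original units, the mean speed of this solution is $ca/\tau_d$ for STD and
$ca/\tau_i$ for SFA.

\section{CANNs with STD}

\subsection{Translational Stability}

\begin{theorem}\label{thm:stdrest}
Consider STD. Fix $\tk$, $M$ and $g<1$. There is $\e_0>0$ such that, for $\e<\e_0$
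and every $\tau\in(0,M]$, the position $z(t)$ of every $M$-bump converges
exponentially as $t\to\infty$.
\end{theorem}

The proof is in Appendix \ref{app:rest}. The condition $g<1$ reads
\[
\widetilde\beta<\frac{25}{72}\Big(1-\sqrt{1-\tk}\Big)\frac{\tau_s}{\tau_d}.
\]
In terms of the inhibition $\widetilde B=4U_+/\tk$ of the static bump, the boundary
is $\widetilde\beta\widetilde B=\frac{25}{36}\tau_s/\tau_d$. For
$\tau_d/\tau_s=50$ this is $0.0139$, and Fung and Amari (2015) observed steady
bumps to start moving at about $0.0137$.

\subsection{Moving Solution}

\begin{theorem}\label{thm:stdmove}
Consider STD. For a closed orbit with mean height $\mu$, put $\Lambda=\mu/U_+$. If
$g\Lambda>1$, the orbit carries a moving bump whose speed is the unique positive
solution of
\begin{equation}
g\,\Lambda\,\Phi_{3/10}(c_*)=1 .\label{eq:stdspeed}
\end{equation}
Its instantaneous velocity is $z'=\e c_*(1+U'/U)\,e_1+O(\e^2)$.
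\end{theorem}

The proof is in Appendix \ref{app:move}. The gain $\Lambda$ tends to $1$ as the
pulsation vanishes. So moving bumps exist for every $g>1$, and Theorem
\ref{thm:stdrest} is sharp. On every closed orbit $\Lambda<1$. Pulsation therefore
lowers the speed $c_*$, and by Theorem \ref{thm:stdrest} no behavior of the height
lowers the threshold.

\section{CANNs with SFA}

\subsection{Translational Stability}

For SFA the threshold (\ref{eq:old}) is $g=1$. The counterpart of Theorem
\ref{thm:stdrest} holds in a smaller range. It is also proved in Appendix
\ref{app:rest}.

\begin{theorem}\label{thm:sfarest}
Consider SFA. Fix $\tk$, $M$ and $g<\tk$. There is $\e_0>0$ such that, for
$\e<\e_0$ and every $\tau\in(0,M]$, the position $z(t)$ of every $M$-bump converges
exponentially as $t\to\infty$.
\end{theorem}

\subsection{Moving Solution}

\begin{theorem}\label{thm:sfamove}
Consider SFA. For a closed orbit with mean height $\mu$, put
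\begin{equation}
\Lambda=\av U\av{1/U}=\frac{4\mu(1-\mu)}{\tk}.\label{eq:gain}
\end{equation}
If $g\Lambda>1$, the orbit carries a moving bump whose speed is the unique positive
solution of
\begin{equation}
g\,\Lambda\,\Phi_{1/6}(c_*)=1 .\label{eq:sfaspeed}
\end{equation}
Its instantaneous velocity is $z'=\e c_*e_1/(U\av{1/U})+O(\e^2)$.
\end{theorem}

The proof is in Appendix \ref{app:move}. For $\Lambda=1$, Eq.~(\ref{eq:sfaspeed})
is what the reduction of Park and Ermentrout (2018) gives for a Gaussian bump. The
new factor $\Lambda$ exceeds $1$ on every closed orbit, so pulsation raises the
speed $c_*$. The largest value of $\Lambda$ is $1/\tk$, attained at $\mu=1/2$.
Hence moving bumps exist for every $g>\tk$, and Theorem \ref{thm:sfarest} is sharp.

\subsection{Persistence of Motion}

We next show that motion near the new threshold is not confined to special initial
states. Fix a closed orbit with $\mu=1/2$, let $A_*$ be its area, and put
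\[
j=\frac1{A_*}\int_0^{A_*}(2\mu-1)\,dA,\qquad d_*=-2(1-j),\qquad Y_*=\tk/2 .
\]

\begin{theorem}\label{thm:persist}
Consider SFA with $3/4\le\tk<1$. There are $\lambda_0,C>0$ with the following
property. Let $0<\lambda<\lambda_0$ and
\[
g=\tk(1+\lambda^2),\qquad 0<\e<\lambda^4,\qquad
1/\tau=1-\e d,\qquad |d-d_*|<\lambda^2 .
\]
Suppose that at $t=0$ the point $(U,B)$ lies on a closed orbit with
$|A-A_*|<\lambda^2$, and that
\[
\|r\|<\e\lambda^2,\qquad \|y(\cdot+z)-Y_*\psi_{c_0}\|<\lambda^4
\]
for some $c_0\in\mathbb R^2$ with $\lambda/2<|c_0|<3\lambda/2$. Then for all
$t\ge0$ we have $|A-A_*|\le C\lambda^2$, $\|r\|\le C\e\lambda^2$ and
\[
\Big|z'-\frac{\e\tk}{2U}\,c(t)\Big|\le C\e\lambda^3 .
\]
Here $c(t)\in\mathbb R^2$ satisfies $\lambda/3\le|c|\le2\lambda$ and
$|c'|\le C\e\lambda^3$. For all large $t$ it also satisfies
$\big||c|-\lambda\big|\le C\lambda^2$.
\end{theorem}

So the bump pulsates and moves forever, its speed is drawn to a narrow range, and
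its direction can change only slowly. The hypotheses are open conditions on
$\gamma$, $\tau_i$, $\tau_B$ and the initial state. The stability of the pulsation
is proved in Appendix \ref{app:amp}, and the theorem in Appendix \ref{app:persist}.

\subsection{Phase Diagram}

In the limit $\tau_s/\tau_i\to0$, the $(\tk,\gamma)$ plane has three regions.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|l}
$\gamma\tau_i/\tau_s<\tk$& every $M$-bump comes to a halt\\
$\tk<\gamma\tau_i/\tau_s<1$& closed orbits with $(2\mu-1)^2<1-\tk/g$ carry moving bumps\\
$\gamma\tau_i/\tau_s>1$& all closed orbits carry moving bumps
\end{tabular}
\end{center}
In the middle region the static bump is translationally stable, so linearization
about it cannot reveal the motion. This region has no counterpart for STD.

\section{Discussion}

\subsection{Subtractive and Multiplicative Suppression}

In both networks the gain is $\Lambda=\av\alpha\av m$, because the slow trace
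averages over many pulses. Adaptation is subtracted from the input. A given trace
therefore displaces a low bump more than a high one, and the trace laid down at the
peaks drives the bump during the troughs. Depression multiplies the recurrent
input, so its push weakens together with the bump. Its mean mobility is $1$ on
every orbit, and pulsation only reduces the mean activity that builds the trace.

The two mechanisms also move the bump at different phases. To leading order, the
speed with SFA is greatest where the height is least. With STD the speed equals its
mean at both the trough and the peak, and exceeds it while the height is rising.
Movement locked to a population rhythm occurs in hippocampal replay (Pfeiffer and
Foster, 2015). Our formulas suggest that the phase of such movement may help to
identify the kind of suppression.

For SFA, the direction of the effect does not depend on small $\e$ or on the source
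of the rhythm. Let $u=U\varphi$ and $\e y=V\varphi$ be a positive periodic solution
of the first and last equations in (\ref{eq:model}), for any periodic $B(t)$. The
coefficients of $\partial_1\varphi$ in the linearized equations obey
\[
u_1'=(h-1)u_1-v_1,\qquad v_1'=\e(\gamma u_1-v_1).
\]
One solution is $(U,V)$, so the other Floquet exponent is
$\av{h-1-\e}=\av{V/U}-\e$. Averaging $V'/V$ gives $\av{U/V}=1/\gamma$. By Jensen's
inequality the exponent exceeds the static value $\gamma-\e$, unless $U$ and $V$
are constant.

\subsection{Limitations of the Analysis}

The theorems hold for sufficiently small $\e$, and we give no numerical value of
$\e_0$. They do not cover several bumps, or initial profiles far from a Gaussian.
The moving solutions have $\tau_B/\tau_s=1+O(\e)$, and the window of $\tau_B$ in
Theorem \ref{thm:persist} is narrow.

For small $\tk$, Theorem \ref{thm:sfamove} gives motion at a small fraction of the
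usual threshold, but we do not claim that those solutions are stable. Persistence
is proved only for $\tk\ge3/4$ and $g$ near $\tk$, where the threshold is lowered
by up to one quarter. Even there, we have not shown that the direction of motion
converges.

\section*{Conclusion}

For single, nearly Gaussian bumps with slow and weak suppression, we found the
sharp threshold for spontaneous motion when the time constant of inhibition is
free. With SFA it is $\gamma=\tk\,\tau_s/\tau_i$, which lies strictly below the
threshold of the static bump. With STD, pulsation does not lower the threshold. The
two mechanisms act alike on a steady bump, but pulsation changes the speeds that
they produce in opposite directions.

\renewcommand\thesubsection{\Alph{subsection}}
\numberwithin{equation}{subsection}
\setcounter{subsection}{0}
\section*{Appendix}

\subsection{Dynamics of Height, Position and Distortion}\label{app:mod}

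We work in the frame centered at $z(t)$. Suppose that $U^{\pm1}$, $B^{\pm1}$ and
$\|y\|$ are bounded and that $\|r\|$ is small. For STD suppose also that $u$ and
$y$ are bounded in $L^\infty$. Constants depend only on these bounds. The fields
are locally bounded in $H^1$, so in the moving frame they are locally Lipschitz
curves in $L^2$. Differential inequalities hold almost everywhere.

Write
\[
[u]_+^2=U^2\varphi^2+2U\varphi r+Q,\qquad N=KQ/B-\e f .
\]
Pointwise, $0\le Q\le r^2$ and $|\partial Q/\partial r|\le2|r|$. Since $K$ maps
$L^1$ to $L^2$, we have $\|KQ\|\le C\|r\|^2$. Integration by parts shows that
$\Pi_0\nabla r$ is a multiple of $\Pi_1r=0$, and that $\Pi_1\nabla r=O(\|r\|)$.
Projecting (\ref{eq:model}) therefore gives
\begin{align}
U'&=-U+Uh+\Pi_0N,\qquad \tau B'=-B+\kappa+U^2+O(\|r\|),\label{eq:UB}\\
Uz'&=-\Pi_1N+O(|z'|\,\|r\|),\label{eq:z}\\
r_t&=(hL-1)r+z'\cdot\nabla r+N^\perp+O(|z'|\,\|r\|).\label{eq:r}
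\end{align}
In particular $|z'|\le C(\e+\|r\|^2)$.

\begin{lemma}\label{lem:decay}
Put $\|\rho\|_U=\|\rho\|+C_0U^{-1/2}|\rho|_\varphi$, with $C_0$ large. Let $\e$ and
$\|r\|$ be small. If $\rho=\rho^\perp$ solves
$\rho_t=(hL-1)\rho+z'\cdot\nabla\rho+F$, then
$\|\rho\|_U'\le-\frac13\|\rho\|_U+C\|F\|$.
\end{lemma}

\begin{proof}
We have $|\nabla\varphi|\le C\varphi^{1/2}$ and $\|L\rho\|\le C|\rho|_\varphi$. The
energy estimates with and without the weight $\varphi$ are thus
\[
|\rho|_\varphi'\le\Big(\frac h2-1\Big)|\rho|_\varphi+C|z'|\,\|\rho\|+\|F\|,\qquad
\|\rho\|'\le-\|\rho\|+C|\rho|_\varphi+\|F\| .
\]
By (\ref{eq:UB}), the factor $U^{-1/2}$ changes the rate $h/2-1$ to
$-1/2+O(\|N\|)$. Choose $C_0$ to absorb the term $C|\rho|_\varphi$. Then take $\e$
and $\|r\|$ small enough to absorb the terms containing $z'$ and $N$.
\end{proof}

The norm $\|\cdot\|_U$ is uniformly equivalent to $\|\cdot\|$. Applied to
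(\ref{eq:r}), the lemma gives
\begin{equation}
\|r\|_U'\le-\tfrac14\|r\|_U+C\e\|f^\perp\| .\label{eq:rdecay}
\end{equation}
For an $M$-bump, $1/(4M)\le U\le M$ as long as $r$ is small. By (\ref{eq:rdecay})
we can fix $\delta_M$ so that, for small $\e$, the distortion stays small for all
time. It then satisfies $\|r\|\le C\e$ after some time $t_0$.

\subsection{Translational Stability of Bumps: Theorems \ref{thm:stdrest} and
\ref{thm:sfarest}}\label{app:rest}

Put $g_c=1$ for STD and $g_c=\tk$ for SFA. We consider $t\ge t_0$ in the moving
frame. Superscripts $e$ and $o$ denote the even and odd parts under $x\mapsto-x$.
Define $\bar y$ and $Y$ by
\[
\bar y_t=\e(-\bar y+gS^e),\qquad Y'=\e(-Y+g\alpha),\qquad \bar y(t_0)=0,\quad Y(t_0)=0 .
\]
We have $\|S\|_{\mathcal X}\le C$ and $\|S-\alpha\chi\|\le C\e$. Hence $0\le Y\le C$,
$\|\bar y\|_{\mathcal X}\le C$ and $\|\bar y-Y\chi\|\le C\e$. The remainder
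$\eta=y-\bar y$ has $\eta^o=y^o$, and it solves
\begin{equation}
\eta_t=z'\cdot\nabla\eta-\e\eta+z'\cdot\nabla\bar y+\e gS^o .\label{eq:eta}
\end{equation}

\emph{Step 1: differential inequalities.}
Put $\mathcal E=\|r^o\|+\e\|\eta\|$. Comparing values at $x$ and $-x$ gives
\[
\|S^o\|\le C\mathcal E,\qquad \|Q^o\|_{L^1}\le C\e\mathcal E,\qquad
\big\|\big(y([u]_+^2-U^2\varphi^2)\big)^o\big\|_{L^1}\le C\mathcal E .
\]
Both $\Pi_1$ and $\Gamma$ vanish on even functions. So (\ref{eq:z}) yields
\begin{equation}
z'=\e m\,\Gamma\eta+O(\e\mathcal E),\qquad \|N^o\|\le C\e(\|\eta\|+\mathcal E).\label{eq:zodd}
\end{equation}

We use the translation invariant seminorm
$|\eta|_*=\sup_\xi|\Gamma[\eta(\cdot+\xi)]|$. Since $\Gamma$ is integration against
Schwartz functions, $|\rho|_*+|\partial_j\rho|_*\le C\|\rho\|$. The Jacobian of
(\ref{eq:force}) is $e^{-b|\xi|^2}(I-2b\,\xi\xi^{\mathsf T})$, which has norm at
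most $1$. Hence $|z'\cdot\nabla\bar y|_*\le(Y+C\e)|z'|$.

The transport term in (\ref{eq:eta}) affects neither $|\eta|_*$ nor $\|\eta\|$.
Since $\|\nabla r\|\le C$, Lemma \ref{lem:decay} applies to $r^o$ with
$\|F\|\le C(|z'|+\|N^o\|)$. We obtain
\begin{equation}
\begin{aligned}
|\eta|_*'&\le\e(mY-1)|\eta|_*+C\e\mathcal E,\\
\|\eta\|'&\le-\e\|\eta\|+C\e|\eta|_*+C\e\mathcal E,\\
\|r^o\|_U'&\le-\tfrac14\|r^o\|_U+C\e\|\eta\| .
\end{aligned}\label{eq:three}
\end{equation}

\emph{Step 2: the mean of $mY$.}
Write $F_1\simeq F_2$ if $\e(F_1-F_2)=\Psi'+O(\e^2)$, with $\Psi$ bounded uniformly
in $t$ and $\e$. Since $Y'=O(\e)$, every uniformly bounded $F$ has $F'\simeq0$ and
$YF'\simeq0$. The equation for $Y$ gives $Y\simeq g\alpha$ and
$Y^2\simeq gY\alpha$. By (\ref{eq:UB}), the identity (\ref{eq:id}) holds up to
$O(\e)$. The function differentiated in it is bounded, because $\tau\le M$.

For SFA we have $\alpha=U$ and $m=1/U$, so
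\[
\kappa\,mY\simeq Y-YU\simeq Y-Y^2/g\le g/4 .
\]
For STD we use the tangent inequality $U+\kappa/U-1\ge s(U/U_+-1)$ and get
\[
mY=hY\simeq Y\simeq\frac{gUh}{U_+}\simeq\frac{gU}{U_+}
\le g+\frac gs\Big(U+\frac\kappa U-1\Big)\simeq g .
\]
In both cases $\e mY\le\e g/g_c+\Psi'+C\e^2$, with $|\Psi|\le C$.

\emph{Step 3: decay.}
Let $\mathcal L=e^{-\Psi}|\eta|_*+\delta\|\eta\|+\e^{1/2}\|r^o\|_U$, with
$0<\delta<1$. By (\ref{eq:three}),
\[
\mathcal L'\le-\e\Big(1-\frac g{g_c}-C\delta-C\e\Big)e^{-\Psi}|\eta|_*
-\e(\delta-C\e^{1/2})\|\eta\|-\Big(\frac{\e^{1/2}}4-C\e\Big)\|r^o\|_U .
\]
As $g<g_c$, we can choose $\delta$ and then $\e_0$ so that
$\mathcal L'\le-\e\mathcal L/C$. By (\ref{eq:zodd}), $z'$ decays exponentially.\qed

\subsection{Existence and Speed of Moving Bumps: Theorems \ref{thm:stdmove} and
\ref{thm:sfamove}}\label{app:move}

By (\ref{eq:avs}), $\Lambda=\av\alpha\av m$ in both theorems. We apply Schauder's
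fixed point theorem to the evolution over one pulse. All functions in this section
are even in the second coordinate. For Lipschitz $F$, put
\[
\|F\|_{(0)}=\operatorname*{ess\,sup}_x e^{|x|/(4c_*)}|F(x)|,\qquad
\|F\|_{(1)}=\|F\|_{(0)}+\|\nabla F\|_{(0)} .
\]
Then $\|KF\|_{(1)}\le C\|F\|_{(0)}$, $\|LF\|_{(1)}\le C|F|_\varphi$ and
$\|[F]_+\|_{(1)}\le\|F\|_{(1)}$. Let $\mathcal C$ be the set of
$(\eta,R,c,d,\theta)$ with $R=R^\perp$ and
\begin{gather*}
\|\eta\|_{(0)}\le\e^{1/2},\qquad\|\eta\|_{(1)}\le M_0,\qquad
|R|_\varphi\le M_1,\qquad\|R\|_{(1)}\le M_2,\\
c_*/2\le c\le2c_*,\qquad|d|,|\theta|\le M_3 .
\end{gather*}
This set is convex. By the Arzel\`a--Ascoli theorem it is compact for uniform
convergence. Below, $C$ is independent of the $M_i$, while the constants in
$O(\cdot)$ may depend on them. We choose $\e$ last.

Given a point of $\mathcal C$, set
\[
1/\tau=1-\e d,\qquad T=T_0+\e\theta,\qquad \ell=\e cTe_1,\qquad
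y_c=g\av\alpha\psi_{ce_1}.
\]
Solve (\ref{eq:model}) in the fixed frame, starting from $u=U^0(0)\varphi+\e R$,
$B=B^0(0)$ and $y=y_c+\eta$. By Gronwall's inequality and the bound $0\le Q\le r^2$,
on $[0,2T_0]$ we have
\[
u=U^0\varphi+\e u_1+O(\e^2),\qquad B=B^0+\e B_1+O(\e^2),\qquad y=y(0)+O(\e)
\]
in the norm $\|\cdot\|_{(1)}$. Here $u_1(0)=R$, $B_1(0)=0$ and
\begin{equation}
\partial_tu_1=(hL-1)u_1-h^2B_1\varphi-f^0,\qquad
B_1'=-B_1+\frac{U^0}{\pi}\int\varphi u_1-d\,(B^0)' ,\label{eq:lin}
\end{equation}
where $h=U^0/B^0$, and $f^0$ is $f$ evaluated at $(U^0\varphi,B^0,y(0))$. It follows
that
\begin{equation}
\Delta:=\frac{u(\cdot+\ell,T)-U^0(0)\varphi}{\e}
=u_1(\cdot+\ell,T_0)+\theta\,(U^0)'(0)\varphi+cT_0U^0(0)\partial_1\varphi+O(\e).
\label{eq:Delta}
\end{equation}
We now define the image $(\hat\eta,\hat R,\hat c,\hat d,\hat\theta)$ of the point.

\emph{The trace.} Put
\begin{equation}
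\hat\eta=\e g\sum_{n\ge1}\int_0^Te^{-\e(nT-t)}S(\cdot+n\ell,t)\,dt-y_c .\label{eq:series}
\end{equation}
Translation by $n\ell$ increases either weighted norm by at most the factor
$e^{\e nT/2}$. We have $\|S\|_{(1)}\le C$ and $\|S-\alpha\chi\|_{(0)}=O(\e)$. So, up
to $O(\e)$, the series is a Riemann sum for $y_c$. Thus $\|\hat\eta\|_{(0)}=O(\e)$
and $\|\hat\eta\|_{(1)}\le C$. This fixes $M_0$.

\emph{The distortion.} Put $\hat R=\Delta^\perp$. Then
$\hat R=u_1^\perp(\cdot+\ell,T_0)+O(\e)$ in $\|\cdot\|_{(1)}$, and
$\partial_tu_1^\perp=(hL-1)u_1^\perp-(f^0)^\perp$. We first estimate
$|u_1^\perp|_\varphi$, using $\av h=1$. We then treat $hLu_1^\perp$ as a forcing
term in the norm $\|\cdot\|_{(1)}$. This gives
\[
|\hat R|_\varphi\le e^{-T_0/2}M_1+C+O(\e),\qquad
\|\hat R\|_{(1)}\le e^{-T_0}M_2+C(1+M_0+M_1)+O(\e).
\]
We choose $M_1$ and then $M_2$ so large that the bounds on $R$ are preserved.

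\emph{The speed.} By (\ref{eq:lin}), $(\Pi_1u_1/U^0)'=-m\,\Gamma y(0)$. The second
component of $\Pi_1\Delta$ vanishes by symmetry. By (\ref{eq:trace}) and
(\ref{eq:Delta}), the first is
\begin{equation}
e_1\cdot\Pi_1\Delta=U^0(0)T_0\,c\,\big(1-g\Lambda\Phi_b(c)\big)+O(\e+\|\eta\|_{(0)}).
\label{eq:cres}
\end{equation}
The leading term has the sign of $c-c_*$. So for a small fixed $\delta>0$, the
number $\hat c=c-\delta\,e_1\cdot\Pi_1\Delta$ lies in $[c_*/2,2c_*]$.

\emph{The time constant and the period.} Put
$\mathbf D=\big(\Pi_0\Delta,\,(B(T)-B(0))/\e\big)$. By (\ref{eq:lin}) and
(\ref{eq:Delta}),
\[
|\mathbf D-\mathsf P(d,\theta)|\le C(1+M_1)+O(\e)
\]
for a fixed $2\times2$ matrix $\mathsf P$. Its first column is the derivative of
the time-$T_0$ map of (\ref{eq:ode}) with respect to $1-1/\tau$. Its second column
is the velocity vector of the closed orbit, which is nonzero and is annihilated by
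$dH$. The perturbing field in (\ref{eq:ham}) has divergence $1$. By Green's formula
(\ref{eq:green}) below, $dH$ takes the value $A>0$ on the first column. So
$\mathsf P$ is invertible. We put
$(\hat d,\hat\theta)=(d,\theta)-\mathsf P^{-1}\mathbf D$. This is bounded by
$C(1+M_1)+O(\e)$, which fixes $M_3$.

We have defined a map of $\mathcal C$ into itself. It is continuous, because the
flow is continuous in $L^2\cap L^\infty$, the translated functions are uniformly
Lipschitz, and (\ref{eq:series}) converges uniformly. So it has a fixed point.

At the fixed point $\Delta=R$ and $B(T)=B(0)$, so $u(\cdot+\ell,T)=u(\cdot,0)$.
Moreover $y(0)$ equals the series in (\ref{eq:series}), which is nonnegative.
Duhamel's formula for $y$ then gives $y(\cdot+\ell,T)=y(\cdot,0)$. The solution thus
extends to all times with the required periodicity. Since now
$\|\eta\|_{(0)}=O(\e)$ and $\Phi_b'(c_*)<0$, Eq.~(\ref{eq:cres}) gives
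$c=c_*+O(\e)$. Finally, (\ref{eq:z}) gives
\[
z'=\e m\,\Gamma y_c+O(\e^2)=\e c_*\frac{m}{\av m}\,e_1+O(\e^2),
\]
which is the stated velocity in each case.\qed

\subsection{Amplitudal Stability of Pulsating Bumps with SFA}\label{app:amp}

Let $\mathcal D_E$ be the region inside the closed orbit $H=E$. For a smooth vector
field $\mathcal V$ and a smooth function $F$, Green's formula and the coarea formula
give
\begin{equation}
\oint\mathcal V\cdot\nabla H\,dt=\iint_{\mathcal D_E}\dv\mathcal V\,dq\,dw,\qquad
\frac d{dE}\iint_{\mathcal D_E}F\,dq\,dw=\oint F\,dt .\label{eq:green}
\end{equation}
In particular $dA/dE=T_0$.

Take $u=U\varphi$, $y=Y\varphi$ and $1/\tau=1-\e d$. The Hamiltonian vector field is
then perturbed by
\[
\e\,\big(-Y/U,\ \ d(w-U-\kappa/U)+wY/U\big),
\]
whose divergence is $\e(d+2Y/U)$. Let a dot denote $\e^{-1}d/dt$. By
(\ref{eq:avs}) and (\ref{eq:green}), averaging over closed orbits gives the system
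\begin{equation}
\dot A=d\cdot A+\frac{8Y}{\tk}\int_0^A\big(1-\mu(A')\big)\,dA',\qquad
\dot Y=-Y+g\mu(A).\label{eq:avg}
\end{equation}
For $g=\tk$ and $d=d_*$ it has the equilibrium $(A_*,Y_*)$, with Jacobian
\begin{equation}
\begin{pmatrix}2j&4A_*(1-j)/\tk\\ \tk\,\mu'(A_*)&-1\end{pmatrix}.\label{eq:jac}
\end{equation}

\begin{lemma}\label{lem:amp}
Let $3/4\le\tk<1$. On every closed orbit with $\mu=1/2$ we have $-A\mu'(A)\ge s$.
Both eigenvalues of (\ref{eq:jac}) have negative real part.
\end{lemma}

\begin{proof}
Here $s\le1/2$. Since $\mu<U_+$ on all closed orbits, $j<s$, so the trace of
(\ref{eq:jac}) is negative. Given the first claim, the determinant is at least
$4s(1-j)-2j>0$. It remains to prove the first claim.

Put $X=U-U_->0$ and $Z=U_+-U$. Then $X+Z=s$, $X-Z=2U-1$ and $W'=-XZ/U$. On an orbit
with $\mu=1/2$, Eq.~(\ref{eq:avs}) gives $\av{1/U}=2/\tk$, and hence
\begin{gather*}
\av X=\av Z=\frac s2,\qquad\av{\frac{XZ}U}=0,\qquad\av{\frac ZU}=\frac s{1-s},\\
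\av{\frac{X^2}U}=\frac{s^2}{1+s},\qquad\av{\frac{Z^2}U}=\frac{s^2}{1-s}.
\end{gather*}
Let $\vartheta=(1-s)\av{Z/X}$ and $D_F=T_0^{-1}\frac d{dE}\oint F\,dt$.
Differentiating $T_0(2\mu-1)=\oint(X-Z)\,dt$ at $\mu=1/2$ gives
\begin{equation}
-2A\mu'(A)=\frac A{T_0}\,(D_Z-D_X).\label{eq:key}
\end{equation}

\emph{Step 1: a lower bound on $D_Z$.}
Take $\mathcal V=(-U/X,0)$ in (\ref{eq:green}). Then $\mathcal V\cdot\nabla H=Z$,
so $D_Z=U_-\av{U/X^2}$. The functions $X/\sqrt U$ and $Z/\sqrt U$ are orthogonal
for $\av\cdot$. Bessel's inequality for $\sqrt U/X$ gives
$\av{U/X^2}\ge\big(1+s+(1-s)\av{Z/X}^2\big)/s^2$. Thus
\begin{equation}
D_Z\ge\frac{\tk+\vartheta^2}{2s^2}.\label{eq:DZ}
\end{equation}

\emph{Step 2: a lower bound on $A/T_0$.}
Take $\mathcal V=(q,0)$. The inequality $|q|\ge2|Z|/(U+U_+)$ gives
\[
\frac A{T_0}=\av{qW'}\ge\av{\frac{2XZ^2}{U(U+U_+)}} .
\]
We have
\[
\frac{U+U_+}{2UX}=\frac1{1-s}\Big(\frac1X-\frac{U_+}U\Big),\qquad
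\av{\frac{(U-\frac12)^2}X}=\frac s4\Big(\av{\frac ZX}-1\Big),\qquad
\av{\frac{(U-\frac12)^2}U}=\frac{s^2}{2\tk}.
\]
Therefore
\[
\av{\frac{(U-\frac12)^2(U+U_+)}{2UX}}=\frac{s(\vartheta-1)}{4(1-s)^2},
\qquad\text{while}\qquad
\av{\frac{Z(\frac12-U)}U}=\frac{s^2}{2(1-s)} .
\]
In particular $\vartheta>1$. The Cauchy--Schwarz inequality now gives
\begin{equation}
\frac A{T_0}\ge\frac{s^3}{\vartheta-1}.\label{eq:AT}
\end{equation}

\emph{Step 3: a lower bound on $E$.}
Put $q_0=\operatorname{artanh}s$ and $\xi=q+q_0$. Then
\[
W=\frac{E_1}2+\tk^{1/2}\sinh\xi-\xi,\qquad W''=\tk^{1/2}\sinh\xi=U-\frac\kappa U .
\]
At $\xi=2q_0$ we have
$W-E_1/2=2(\sinh q_0-q_0)\ge q_0^3/3\ge q_0-\tanh q_0=E_1/2$. So $\xi<2q_0$ on the
orbit, and there $W''<2s\tk^{-1/2}<3s$. Also $\av{W''}=0$ and
$\av{W''^2}=\av{(W'+1)^2}-\tk\ge s^2$. Hence
$\av{(W''+s/3)(3s-W'')}\le0$, and the orbit contains a point with $W''\le-s/3$.

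By convexity of $\sinh$ on $[0,q_0]$, this point has $-q_0<\xi\le-q_0/3$. On
$-q_0\le\xi\le0$ the function $W$ is concave and decreases from $E_1$ to $E_1/2$.
Thus
\begin{equation}
E\ge\tfrac23E_1\ge\tfrac49s^3 .\label{eq:E}
\end{equation}

\emph{Step 4: an upper bound on $D_X$.}
Take $\mathcal V=(XW/W',\,X\Theta/\Theta')$, whose singularities at $q=0$ and $w=1$
are removable. Then $\mathcal V\cdot\nabla H=XH$, and differentiating
(\ref{eq:green}) gives
\[
E\,D_X=\av{\dv\mathcal V-X}
=\av{X\Big(1-\frac{\Theta}{(w-1)^2}\Big)}-\av{\frac W{2(\cosh q-1)}} .
\]
On the orbit $\Theta\le E_1\le\log3-1<\Theta(1.7)$, so $w<1.7$. The function
\[
\frac{\Theta}{(w-1)^2}=\int_0^1\frac{(1-\sigma)\,d\sigma}{(1+\sigma(w-1))^2}
\]
is decreasing, and it exceeds $1/3$ at $w=1.7$. So the first average is at most
$s/3$.

Next, $3(\sinh q-q)-(\cosh q-1)(1-e^{-q})$ vanishes at $0$ and has derivative
$e^q(1-e^{-q})^3$, so it is nonnegative. Since $1-e^{-q}=-Z/U$, the second average
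is at least
\[
\frac s2-\frac16\av{\frac ZU}=\frac s2-\frac s{6(1-s)}\ge\frac s6 .
\]
Hence $ED_X\le s/6$. By (\ref{eq:E}), $D_X\le3/(8s^2)\le\tk/(2s^2)$.

Inserting this bound, (\ref{eq:DZ}) and (\ref{eq:AT}) into (\ref{eq:key}), we find
\[
-2A\mu'(A)\ge\frac s2\cdot\frac{\vartheta^2}{\vartheta-1}\ge2s .\qedhere
\]
\end{proof}

\subsection{Persistence of Motion with SFA: Theorem \ref{thm:persist}}\label{app:persist}

Constants in this section depend only on $\tk$, and errors in fields are measured
in $L^2$. We use the standard change of variables of averaging theory. Let $F(U,B)$
be smooth near the orbit $A=A_*$. In action--angle variables one obtains a smooth
function $\Omega_F$ whose derivative along the Hamiltonian flow is $F-\av F$. Here
the average is taken on the closed orbit through the point. In the fixed frame, put
\[
\hat y=y-\e g\,\Omega_U\,\varphi(\cdot-z),\qquad
\hat z=z-\e\,\Omega_{1/U}\,\Pi_1[y(\cdot+z)] .
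\]
With a dot again denoting $\e^{-1}d/dt$, define $Y$, $c$ and $\eta$ by
\begin{equation}
\dot Y=-Y+g\mu(A),\qquad \dot c=\dot{\hat z}-\frac{g\mu(A)}Y\,c,\qquad
\eta=\hat y-Y\psi_c(\cdot-\hat z),\label{eq:Yc}
\end{equation}
with $Y(0)=Y_*$ and $c(0)=c_0$. Then $\|\eta(0)\|\le C\lambda^4$. We work on the
maximal time interval on which
\begin{equation}
|A-A_*|+|Y-Y_*|\le\lambda,\qquad|c|\le2\lambda,\qquad\|\eta\|\le\lambda^3,\qquad
\|r\|\le\e,\label{eq:boot}
\end{equation}
and improve each of these bounds. On this interval, (\ref{eq:UB}) and (\ref{eq:z})
give
\begin{equation}
\dot{\hat y}=-\hat y+g\mu\,\varphi(\cdot-\hat z)+O(\e),\qquad
\dot{\hat z}=\av{1/U}\Pi_1[\hat y(\cdot+\hat z)]+O(\e).\label{eq:hat}
\end{equation}

\emph{Step 1: distortion.}
By (\ref{eq:boot}), $y(\cdot+z)=Y(\varphi+c\cdot\nabla\varphi)+O(\lambda^2)$. So in
the moving frame $\|f^\perp\|=O(\lambda^2)$ and $\Pi_0f=Y+O(\lambda^2)$. Then
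(\ref{eq:rdecay}) gives $\|r\|\le C\e\lambda^2$.

\emph{Step 2: pulsation.}
By Step 1 and (\ref{eq:UB}), the pair $(U,B)$ solves the perturbed Hamiltonian
system of Appendix \ref{app:amp} with $d=d_*$, up to $O(\e\lambda^2)$. Thus
$\dot A=F_0+YF_1+O(\lambda^2)$, for smooth functions $F_0$ and $F_1$ of $(U,B)$. Put
$\hat A=A-\e(\Omega_{F_0}+Y\Omega_{F_1})$. Then $(\hat A,Y)$ solves (\ref{eq:avg})
with $g=\tk$ and $d=d_*$, up to $O(\lambda^2)$. By (\ref{eq:boot}), the terms of
second order about $(A_*,Y_*)$ are also $O(\lambda^2)$. Lemma \ref{lem:amp} and
variation of constants give
\begin{equation}
|A-A_*|+|Y-Y_*|+|\dot Y|\le C\lambda^2 .\label{eq:AY}
\end{equation}

\emph{Step 3: the equation for $c$.}
The gain (\ref{eq:gain}) has its maximum at $\mu=1/2$, so the deviation
(\ref{eq:AY}) changes it only at second order:
\[
g\mu\av{1/U}=(1+\lambda^2)\,4\mu(1-\mu)=1+\lambda^2+O(\lambda^4).
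\]
We have $Y=g\mu-\dot Y$ and $\av{1/U}=1/Y+O(\lambda^2)$. Hence
\[
Y\av{1/U}=1+\lambda^2-\dot Y/Y+O(\lambda^4),\qquad g\mu/Y=1+\dot Y/Y .
\]
By (\ref{eq:trace}) and (\ref{eq:hat}),
$\dot{\hat z}=Y\av{1/U}\Phi_{1/6}(|c|)\,c+O(\|\eta\|+\e)$. Since
$\Phi_{1/6}(|c|)=1-|c|^2+O(|c|^4)$, Eq.~(\ref{eq:Yc}) becomes
\begin{equation}
\dot c=\big(\lambda^2-|c|^2-2\dot Y/Y\big)\,c+O(\|\eta\|+\lambda^4).\label{eq:cdot}
\end{equation}
In particular $\dot c=O(\lambda^3)$.

\emph{Step 4: trace.}
Integration by parts gives $c\cdot\nabla\psi_c=\psi_c-\varphi$. With (\ref{eq:Yc})
and (\ref{eq:hat}), this yields
\[
\dot\eta=-\eta+Y\dot c\cdot(\nabla\psi_c-\partial_c\psi_c)(\cdot-\hat z)+O(\e).
\]
Moreover
\[
\nabla\psi_c-\partial_c\psi_c
=\int_0^\infty(1-\sigma)e^{-\sigma}\nabla\varphi(\cdot+\sigma c)\,d\sigma=O(|c|).
\]
Therefore $\|\eta\|\le C\lambda^4$.

\emph{Step 5: speed.}
Put $\hat c=(Y/Y_*)^2c=c+O(\lambda^3)$. By (\ref{eq:cdot}) and Step 4,
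\[
\dot{\hat c}=(\lambda^2-|\hat c|^2)\,\hat c+O(\lambda^4).
\]
For a large constant $C_1$, the modulus $|\hat c|$ increases at a rate bounded
below while it lies in $[\lambda/2,\lambda-C_1\lambda^2]$. It decreases at such a
rate while it is at least $\lambda+C_1\lambda^2$. So it stays in
$[\lambda/2,3\lambda/2]$.

For small $\lambda$, every bound in (\ref{eq:boot}) has been strictly improved. For
SFA, bounds on $\|u\|$ and $1/B$ allow at most exponential growth in $\mathcal X$.
So the solution is global, and (\ref{eq:boot}) holds for all $t\ge0$. By Step 5,
$\big||\hat c|-\lambda\big|\le C_1\lambda^2$ for all large $t$. Finally,
(\ref{eq:z}) gives
\[
z'=\frac{\e Y}U\,\Phi_{1/6}(|c|)\,c+O(\e\lambda^4)=\frac{\e\tk}{2U}\,c+O(\e\lambda^3).
\]
This completes the proof.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Amari, S. (1977). Dynamics of pattern formation in lateral-inhibition type neural
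fields. \emph{Biol. Cybern.} 27, 77--87.

Folias, S. E. (2017). Traveling waves and breathers in an excitatory-inhibitory
neural field. \emph{Phys. Rev. E} 95, 032210.

Fung, C. C. A., and Amari, S. (2015). Spontaneous motion on two-dimensional
continuous attractors. arXiv:1502.00127.

Fung, C. C. A., and Fukai, T. (2019). Discrete-attractor-like tracking in continuous
attractor neural networks. \emph{Phys. Rev. Lett.} 122, 018102.

Fung, C. C. A., Wong, K. Y. M., Wang, H., and Wu, S. (2012). Dynamical synapses
enhance neural information processing: gracefulness, accuracy, and mobility.
\emph{Neural Comput.} 24, 1147--1185.

Fung, C. C. A., Wong, K. Y. M., and Wu, S. (2010). A moving bump in a continuous
manifold: a comprehensive study of the tracking dynamics of continuous attractor
neural networks. \emph{Neural Comput.} 22, 752--792.

Gurevich, S. V., and Friedrich, R. (2013). Moving and breathing localized structures
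in reaction-diffusion systems. \emph{Math. Model. Nat. Phenom.} 8(5), 84--94.

He, Y., and Wu, S. (2026). How finite brains generalize without bound: spatial
memory as a universal computer. arXiv:2611.07920.

Karali, G., Suzuki, T., and Yamada, Y. (2013). Global-in-time behavior of the
solution to a Gierer--Meinhardt system. \emph{Discrete Contin. Dyn. Syst.} 33,
2885--2900.

Kilpatrick, Z. P., and Faye, G. (2014). Pulse bifurcations in stochastic neural
fields. arXiv:1401.0471.

Li, Y., Chu, T., and Wu, S. (2024). Dynamics of adaptive continuous attractor neural
networks. arXiv:2410.06517.

Mi, Y., Fung, C. C. A., Wong, K. Y. M., and Wu, S. (2014). Spike frequency
adaptation implements anticipative tracking in continuous attractor neural networks.
\emph{Adv. Neural Inf. Process. Syst.} 27.

Ni, W.-M., Suzuki, K., and Takagi, I. (2006). The dynamics of a kinetic
activator-inhibitor system. \emph{J. Differential Equations} 229, 426--465.

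Park, Y., and Ermentrout, B. (2018). Scalar reduction of a neural field model with
spike frequency adaptation. arXiv:1801.06168.

Pfeiffer, B. E., and Foster, D. J. (2015). Autoassociative dynamics in the
generation of sequences of hippocampal place cells. \emph{Science} 349, 180--183.

York, L. C., and van Rossum, M. C. W. (2009). Recurrent networks with short term
synaptic depression. \emph{J. Comput. Neurosci.} 27, 607--620.
\par}

\end{document}
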